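# A sharp accuracy threshold for an inexact primal-dual infeasible path-following algorithm for convex quadratic SDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Toh showed that an inexact infeasible path-following algorithm solves a convex quadratic semidefinite program of order $n$ in $O(n^2\ln(1/\epsilon))$ iterations if $\gamma_d+L\gamma_p<1$. Here $L$ is the norm of the quadratic operator, and $\gamma_p,\gamma_d$ are the primal and dual accuracy parameters. We determine how far this condition can be relaxed. The starting point is $\rho I$ and dominates a solution, the residuals are the worst admissible ones, and the step lengths follow any rule that takes at least the safe step of Li and Toh.

The governing quantity is $K=L\gamma_p^2$. With summable tolerances, $O(n\ln(1/\epsilon)+K)$ iterations always suffice. Conversely, problems of order four show that the iteration count is bounded independently of $L$ only if $\gamma_p=O(L^{-1/2})$. For tolerances $(k+1)^{-p}$, fixed $n\ge4$ and fixed small $\epsilon$, the worst-case count is $K^{\max\{1,\,2/(1+2p)\}}$ up to logarithmic factors; for $p\le1$ a shifted residual test is used. For fixed $\gamma_p$ and nonincreasing tolerances, the count is polynomial in $n$, $\ln(1/\epsilon)$ and $\ln L$ if and only if the tolerances decay doubly exponentially.

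**keywords:** quadratic semidefinite programming, infeasible interior point method, inexact search direction, lower bound, iteration complexity

## 1 Introduction

Let $\mathcal S^n$ be the space of real symmetric matrices of order $n$, with $A\bullet B=\mathrm{Tr}(AB)$. A convex quadratic semidefinite program (QSDP) and its dual have the form

$$(P)\qquad \min\ f(X):=\tfrac12X\bullet\mathcal Q(X)+C\bullet X\quad\text{s.t.}\quad \mathcal A(X)=b,\ X\succeq0,$$

$$(D)\qquad \max\ -\tfrac12X\bullet\mathcal Q(X)+b^Ty\quad\text{s.t.}\quad \mathcal A^Ty+Z=\mathcal Q(X)+C,\ Z\succeq0.$$

The operator $\mathcal Q$ is self-adjoint and positive semidefinite, and $\mathcal A:\mathcal S^n\to\mathbb R^m$ is onto.

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the operator norm. Let $L=\|\mathcal Q\|_2$ and $\mathcal A^+=\mathcal A^T(\mathcal A\mathcal A^T)^{-1}$. The infeasibilities of $(X,y,Z)$ are

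$$R^p=\mathcal A(X)-b,\qquad R^d=-\mathcal Q(X)-C+\mathcal A^Ty+Z.$$

A solution is a triple with $R^p=0$, $R^d=0$, $XZ=0$ and $X,Z\succeq0$. For $X,Z\succ0$, the Nesterov–Todd scaling is the matrix $P\succ0$ with $PXP=P^{-1}ZP^{-1}$. The symmetric part of $PGP^{-1}$ is denoted by $H_P(G)$.

Infeasible path-following with inexact directions was analysed for linear programming in [2, 10], for convex quadratic programming in [8], and for linear SDP by Zhou and Toh [13]. The typical bound in this literature is $O(n^2\ln(1/\epsilon))$. Li and Toh [6] obtained it for QSDP with their Algorithm IPC; see [7] for symmetric cones. Their algorithm allows errors of size $\gamma_p\sigma_k$ and $\gamma_d\sigma_k$, relative to the current infeasibility level, in the two feasibility equations, where $\sum\sigma_k<\infty$.

What separates their result from the linear case is the role of $L$. They assume $\gamma_d+L\gamma_p<1$, and their bound contains the factor $(1-\gamma_d-L\gamma_p)^{-2}$. No such condition is needed in Gondzio's analysis of quadratic programming [3], where the iterates are feasible and only the complementarity equation is inexact.

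Lower bounds and worst-case examples for path-following methods were given by Todd and Ye [12], Mut and Terlaky [9], and Allamigeon et al. [1], and for infeasible methods by Gu and Roos [4]. They concern exact directions and linear programs of growing dimension. We know of no earlier lower bound in terms of $L$.

The aim of this paper is to find the true dependence of Algorithm IPC on $L$. Put $K=L\gamma_p^2$. Under Assumption 1 below, for worst-case admissible residuals and every step rule allowed in Section 3, we prove the following.

1. With summable tolerances, $O(n\ln(1/\epsilon)+K)$ iterations suffice, with no relation between $L$ and $\gamma_p$ (Theorem 1).
2. For fixed $n\ge4$, fixed small $\epsilon$ and any tolerance sequence, the count stays bounded exactly when $K$ does. Thus $\gamma_p$ can be raised from order $1/L$ to order $1/\sqrt L$, and no further (Theorem 2(a)).
3. For $\sigma_k=(k+1)^{-p}$, the exponent of $K$ is $\max\{1,2/(1+2p)\}$. So, with a shifted residual test, summability can be weakened to $p=1/2$, but to no smaller $p$, without changing the bound in item 1 (Theorem 2(b)).
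4. For fixed $\gamma_p$ and nonincreasing $\sigma_k$, a bound polynomial in $n$, $\ln(1/\epsilon)$ and $\ln L$ holds if and only if $\sigma_k$ decays doubly exponentially (Theorem 3).

The main example has $n=4$. Its first $O(\ln^2h)$ directions have small errors in the primal equation, and all later directions are exact. These errors, amplified by $\mathcal Q$, raise one eigenvalue of $X$ to order $h$. The exact steps must then turn the corresponding eigenvector through a fixed angle, which takes $\Omega(h)$ iterations.

Li and Toh note that one can arrange $L\le1$ by rescaling $f$. Our lower bounds concern the algorithm without this rescaling, and they show that some such precaution is necessary. We make no claim about sharpness in $n$, or about the residuals produced by a particular iterative solver.

Section 2 recalls the neighborhood and bounds the size of its points. Section 3 states the algorithm and proves the three theorems, apart from one lemma. That lemma contains the examples and is proved in Section 4.

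The starting point is $(X_0,y_0,Z_0)=(\rho I,0,\rho I)$, and we assume the following throughout.

**Assumption 1.** *There is a solution $(X_*,y_*,Z_*)$ with $X_*+Z_*\preceq\rho I$.*

Since $X_*Z_*=0$, this follows from condition (2.3) of [6]. Our examples are also strictly feasible, and they satisfy that condition once the term $L\gamma_p$ is deleted from it.

## 2 The infeasible neighborhood and two basic estimates

Fix $\gamma,\gamma_d\in(0,1)$ and let $\gamma_p\in(0,\gamma_d]$. Write $\mu=\nu\rho^2$, and let $R_0^p,R_0^d$ be the initial infeasibilities. The neighborhood $\mathcal N$ of [6] consists of all $(\theta,\nu,X,y,Z)$ with $0<\theta\le\nu\le1$ and $X,Z\succ0$ such that

$$\begin{aligned}
&R^p=\theta(R^p_0+\xi^p),\qquad \|\mathcal A^+\xi^p\|\le\gamma_p\rho,\\
&R^d=\theta(R^d_0+\xi^d),\qquad \|\xi^d\|\le\gamma_d\rho,\\
&(1-\gamma)\mu\le\lambda_{\min}(XZ)\le\lambda_{\max}(XZ)\le(1+\gamma)\mu .
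\end{aligned}$$

The algorithm has three more parameters $\eta_1,\eta_2,\hat\alpha$, introduced in Section 3. Unless stated otherwise, the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\gamma,\gamma_d,\eta_1,\eta_2,\hat\alpha$. In particular, they do not depend on $L$ or $\gamma_p$.

For a point of $\mathcal N$, define

$$M=n+\theta K,\qquad \Phi=(X\bullet Z_*+X_*\bullet Z)/\mu\ \ge0 .$$

The first lemma is the reason that $L\gamma_p^2$ replaces $L\gamma_p$.

**Lemma 2.1.** *If $\mathcal A(G_1+u)=0$ and $G_2-\mathcal Q(G_1)\in\operatorname{range}\mathcal A^T$, then $(G_1+u)\bullet G_2\ge-L\|u\|^2/4$.*

*Proof.* The left side equals

$$(G_1+u)\bullet\mathcal Q(G_1)=(G_1+u/2)\bullet\mathcal Q(G_1+u/2)-u\bullet\mathcal Q(u)/4.\qquad\square$$

**Lemma 2.2.** *Every point of $\mathcal N$ satisfies $\theta\rho(\mathrm{Tr}X+\mathrm{Tr}Z)=O(M\mu)$ and $\Phi=O(M)$.*

*Proof.* We modify the argument of [6, Lemma 2.2] and [13] by using Lemma 2.1. Let

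$$X'=(1-\theta)X_*+\theta(\rho I+\mathcal A^+\xi^p),\qquad Z'=(1-\theta)Z_*+\theta(\rho I+\xi^d).$$

Lemma 2.1 applies to $G_1=X-(1-\theta)X_*-\theta\rho I$, $u=-\theta\mathcal A^+\xi^p$ and $G_2=Z-Z'$. It gives

$$(X-X')\bullet(Z-Z')\ge-\theta^2K\rho^2/4\ge-\theta K\mu/4.$$

Also $X\bullet Z\le2n\mu$ and $X'\bullet Z'\le4\theta n\rho^2\le4n\mu$. Hence

$$(1-\theta)\mu\Phi+(1-\gamma_d)\theta\rho(\mathrm{Tr}X+\mathrm{Tr}Z)\le X\bullet Z'+X'\bullet Z\le(6n+\theta K/4)\mu .$$

Finally, $\theta\mu\Phi\le\theta\rho(\mathrm{Tr}X+\mathrm{Tr}Z)$ by Assumption 1. $\square$

## 3 The inexact algorithm and its worst-case complexity

Fix $0<\eta_2\le\eta_1\le1$ with $\eta_2<1$, and tolerances $\sigma_k\in(0,1]$ for $k\ge0$. The search direction at the $k$th iterate solves

$$\begin{aligned}
\mathcal A(\Delta X_k)&=-\eta_1(R_k^p+r_k^p),\\
-\mathcal Q(\Delta X_k)+\mathcal A^T\Delta y_k+\Delta Z_k&=-\eta_1(R_k^d+r_k^d),\\
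H_{P_k}(\Delta X_kZ_k+X_k\Delta Z_k)&=(1-\eta_2)\mu_kI-H_{P_k}(X_kZ_k)+r_k^c,
\end{aligned}\tag{3.1}$$

where the residuals satisfy

$$\|\mathcal A^+r_k^p\|\le\gamma_p\rho\theta_k\sigma_k,\qquad\|r_k^d\|\le\gamma_d\rho\theta_k\sigma_k,\qquad\|r_k^c\|\le\tfrac12(1-\eta_2)\gamma\mu_k.\tag{3.2}$$

We treat two versions together. Each has a largest allowed step $\hat\alpha$.

* **Version S**, the algorithm of [6]. Here $\bar\sigma=\sum_k\sigma_k<\infty$ and $\hat\alpha=\min\{1,1/(\eta_1(1+\bar\sigma))\}$.
* **Version R.** The tolerances are arbitrary, $\hat\alpha=\min\{1,1/(2\eta_1)\}$, and the first two conditions in (3.2) are strengthened to

$$\|\mathcal A^+(r_k^p-\tfrac12\sigma_k\theta_k\xi_k^p)\|\le\tfrac12\gamma_p\rho\theta_k\sigma_k,\qquad\|r_k^d-\tfrac12\sigma_k\theta_k\xi_k^d\|\le\tfrac12\gamma_d\rho\theta_k\sigma_k.\tag{3.3}$$

Condition (3.3) amounts to solving a system with a known shift in its right side to half the tolerance. The shift pulls the accumulated error back towards zero, in the spirit of [2]. We call residuals *admissible* if they satisfy the conditions of the version in use. In both versions, $\omega:=1-\hat\alpha\eta_1>0$.

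The safe step of [6] is

$$\bar\alpha_k=\min\Big\{\hat\alpha,\ \frac{(1-\eta_2)\gamma\mu_k}{2\|H_{P_k}(\Delta X_k\Delta Z_k)\|}\Big\}.$$

**Algorithm IPC.** Set $\theta_0=\nu_0=1$. For $k=0,1,\dots$:

1. Stop if $\nu_k<\epsilon$.
2. Obtain a direction from (3.1) with admissible residuals.
3. Move along it with step length $\alpha_k$, and set $\theta_{k+1}=(1-\alpha_k\eta_1)\theta_k$ and $\nu_{k+1}=(1-\alpha_k\eta_2)\nu_k$. Here $\alpha_k$ is any number in $[\bar\alpha_k,\hat\alpha]$ for which the new iterate lies in $\mathcal N$.

A *step rule* is any way of making the choice in step 3. It may take the safe step, take the longest step, or look ahead. We write $N$ for the number of iterations and $T=\ln(1/\epsilon)$, and we assume $T\ge1$.

**Lemma 3.1.** *For every $L$, the choice $\alpha_k=\bar\alpha_k$ gives a point of $\mathcal N$.*

*Proof.* For Version S this is the argument of [6, Lemmas 3.1–3.3]. For both the primal and the dual errors, $\xi_0=0$ and

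$$\xi_{k+1}=\xi_k-\frac{\alpha_k\eta_1}{1-\alpha_k\eta_1}\,\frac{r_k}{\theta_k}.\tag{3.4}$$

In Version S the first fraction is at most $1/\bar\sigma$, so summing (3.2) gives the bounds required in $\mathcal N$. In Version R it is at most $1$. Then $\xi_{k+1}$ is a convex combination of $\xi_k$ and $\xi_k-2r_k/(\sigma_k\theta_k)$, and both satisfy the required bound.

For $0\le\alpha\le\bar\alpha_k$, the last equation of (3.1) gives

$$\big\|H_{P_k}\big((X_k+\alpha\Delta X_k)(Z_k+\alpha\Delta Z_k)\big)-(1-\alpha\eta_2)\mu_kI\big\|_2\le(1-\alpha)\gamma\mu_k+\alpha(1-\eta_2)\gamma\mu_k .$$

The right side equals $\gamma(1-\alpha\eta_2)\mu_k$. So the real parts of the eigenvalues of the product lie in the required interval. Both factors therefore remain nonsingular, and hence positive definite. $\square$

Introduce the scaled matrices

$$V_k=\frac{P_kX_kP_k}{\sqrt{\mu_k}},\qquad D_k=\frac{P_k\Delta X_kP_k}{\sqrt{\mu_k}},\qquad E_k=\frac{P_k^{-1}\Delta Z_kP_k^{-1}}{\sqrt{\mu_k}},$$

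and put $F_k=\|D_k\|^2+\|E_k\|^2$ and $d_k=\max\{\|D_k\|_2,\|E_k\|_2\}$. The eigenvalues of $V_k^2$ lie in $[1-\gamma,1+\gamma]$. The matrices $X_k^{-1}\Delta X_k$ and $Z_k^{-1}\Delta Z_k$ are similar to $V_k^{-1}D_k$ and $V_k^{-1}E_k$.

**Lemma 3.2.** *We have*

$$\|D_k+E_k\|_2=O(1),\qquad\alpha_kd_k=O(1),\qquad\alpha_k(1+F_k)=\Omega(1).$$

*In particular, $X_{k+1}\preceq O(1)X_k$ and $Z_{k+1}\preceq O(1)Z_k$.*

*Proof.* Drop the index $k$. The last equation of (3.1) reads

$$\tfrac12\big(V(D+E)+(D+E)V\big)=G:=(1-\eta_2)I-V^2+r^c/\mu.$$

So $D+E=2\int_0^\infty e^{-tV}Ge^{-tV}dt$, which gives the first bound. The second follows from the first, because $V+\alpha D\succ0$ and $V+\alpha E\succ0$. The third follows from $\alpha\ge\bar\alpha$ and $\|H_P(\Delta X\Delta Z)\|\le\mu F/2$. $\square$

The same formula shows that (3.1) is nonsingular. A homogeneous solution has $D+E=0$ and $D\bullet E\ge0$, so it vanishes.

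**Lemma 3.3.** *We have*

$$\Phi_{k+1}-\Phi_k+\tfrac12\alpha_kF_k\le O(\alpha_k)\big(n+\sigma_kM_k(1+d_k)\big).$$

*Proof.* Drop the index $k$ and put $v=\mathcal A^+r^p$. By (3.1), Lemma 2.1 applies to $G_1=\Delta X+\eta_1(X-X_*)$, $u=\eta_1v$ and $G_2=\Delta Z+\eta_1(Z-Z_*+r^d)$. Since $L\|v\|^2\le\sigma M\mu$, we get

$$\big(\Delta X+\eta_1(X-X_*+v)\big)\bullet\big(\Delta Z+\eta_1(Z-Z_*+r^d)\big)\ge-\sigma M\mu/4.\tag{3.5}$$

Lemmas 2.2 and 3.2 give

$$\begin{aligned}
\Delta X\bullet\Delta Z&=\tfrac12\mu(\|D+E\|^2-F)\le O(n\mu)-\tfrac12\mu F,\\
\Delta X\bullet Z+X\bullet\Delta Z&=\mu V\bullet(D+E)=O(n\mu),\\
|\Delta X\bullet r^d|+|v\bullet\Delta Z|&\le O(d)\,\sigma\theta\rho(\mathrm{Tr}X+\mathrm{Tr}Z)=O(\sigma dM\mu),\\
(X-X_*+v)\bullet(Z-Z_*+r^d)&\le-\mu\Phi+O\big((n+\sigma M)\mu\big).
\end{aligned}$$

The third line uses $\|X^{-1/2}\Delta XX^{-1/2}\|_2=O(d)$, which bounds the nuclear norm of $\Delta X$ by $O(d)\mathrm{Tr}X$, and likewise for $\Delta Z$.

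Let $\Phi'=(\Delta X\bullet Z_*+X_*\bullet\Delta Z)/\mu$. Expanding (3.5) yields

$$\tfrac12F+\eta_1(\Phi'+\eta_1\Phi)\le O\big(n+\sigma M(1+d)\big).$$

Moreover,

$$\alpha(\Phi'+\eta_1\Phi)\ge\alpha(\Phi'+\eta_2\Phi)=(1-\alpha\eta_2)(\Phi_{k+1}-\Phi_k).$$

Multiply the former inequality by $\alpha$, substitute the latter, and divide by $\eta_1(1-\alpha\eta_2)\in[\eta_1(1-\eta_2),1]$. $\square$

All our lower bounds come from the next lemma. Put $\underline\sigma_j=\min_{k\le j}\sigma_k$.

**Lemma 3.4.** *There is a constant $c_0\ge3$ with the following property. Let $h\ge c_0$, $1\le\tau\le\ln h$ and $J=\lceil c_0(\ln h)^2/\tau\rceil$. Suppose that*

$$T\ge c_0\tau,\qquad K\underline\sigma_J^2\ge e^{c_0\tau}h(\ln h)^2.\tag{3.6}$$

*(a) There are a strictly feasible QSDP with $n=4$, $m=3$, $\rho=1$ and $\|\mathcal Q\|_2=L$, and a rule for choosing admissible residuals, such that $N=\Omega(h)$ for every step rule. The residuals satisfy $r_k^d=r_k^c=0$ for all $k$, and $r_k^p=0$ for $k\ge J$.*

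*(b) If $\tau=1$, there are another such QSDP and a rule for choosing admissible residuals such that $N=\Omega(\underline\sigma_N^2h^2)$ for every step rule.*

We postpone the proof to Section 4 and derive the main results first.

**Theorem 1.** *There is a constant $c_1\ge2$ such that, for every step rule, all admissible residuals and every integer $j\ge0$,*

$$N\le j+O\Big(nT+\min\{K,c_1^jn\}+(n+K)\sum_{k\ge j}\sigma_k\Big),\tag{3.7}$$

$$N\le j+O\Big(nT+\min\{K,c_1^jn\}+(n^2T+K^2)\sup_{k\ge j}\sigma_k^2\Big).\tag{3.8}$$

*In particular, $N=O(nT+K)$ if $\sigma_k\le(k+1)^{-1/2}$ for all $k$. The same holds if $\bar\sigma<\infty$, with a constant depending also on $\bar\sigma$.*

*Proof.* Over the iterations performed, $\sum\alpha_k\le1+T/\eta_2$. Also $\sum\alpha_k\theta_k\le1/\eta_1$, by telescoping. Hence $\sum\alpha_kM_k^2=O(n^2T+K^2)$.

Lemma 2.2 gives $\Phi_j=O(n+K)$. Since $\Phi_0\le n$, the last assertion of Lemma 3.2 gives $\Phi_j\le c_1^jn$.

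Using $\alpha_k(1+d_k)=O(1)$ in Lemma 3.3, we obtain

$$\tfrac12\alpha_k(1+F_k)\le\Phi_k-\Phi_{k+1}+O(\alpha_kn+\sigma_kM_k).$$

Using instead $(1+d_k)^2\le2(1+F_k)$ and the arithmetic-geometric mean inequality, we obtain

$$\tfrac14\alpha_k(1+F_k)\le\Phi_k-\Phi_{k+1}+O(\alpha_kn+\alpha_k\sigma_k^2M_k^2).$$

Both left sides are $\Omega(1)$ by Lemma 3.2. Summing from $k=j$ proves (3.7) and (3.8). For the last two claims, take $j=\lfloor(n^2T+K^2)^{1/2}\rfloor$ in (3.8) and $j=0$ in (3.7). $\square$

**Remark.** Under the hypothesis of [6] we have $K<1$, so the factor $(1-\gamma_d-L\gamma_p)^{-2}$ and one factor $n$ can be removed from their bound. For exact directions the proof works with $\sigma_k=0$ and gives $N=O(nT)$ for every $L$. The lower bounds below therefore need both the quadratic term and the inexactness.

Fix a version, a tolerance sequence and a step rule. Let $N_{\max}$ be the supremum of $N$ over all admissible residuals and all problems that satisfy Assumption 1, have order at most $n$, and have $\|\mathcal Q\|_2\le L$. In the next two theorems, constants may also depend on the quantities held fixed.

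**Theorem 2.** *Fix $n\ge4$ and $\epsilon\le e^{-c_0}$. The following hold for every step rule.*

*(a) $N_{\max}$ is bounded on a set of pairs $(L,\gamma_p)$ if and only if $K=L\gamma_p^2$ is bounded on that set.*

*(b) Let $\sigma_k=(k+1)^{-p}$, with $p>1$ in Version S or $p\ge0$ in Version R. Put $q=\max\{1,2/(1+2p)\}$. As $K\to\infty$,*

$$\Omega\Big(\Big(\frac{K}{(\ln K)^{4p+2}}\Big)^{q}\Big)\le N_{\max}\le O(K^q).$$

*For $p>1$ some logarithmic loss is unavoidable, since then $N_{\max}=O(K/(\ln K)^{p-1})$.*

*Proof.* (a) If $K$ is bounded, apply (3.8) with $j=0$. Conversely, fix any $h\ge c_0$ and take $\tau=1$. Then (3.6) holds for all large $K$, and Lemma 3.4(a) gives $N_{\max}=\Omega(h)$. Since $h$ is arbitrary, $N_{\max}\to\infty$ as $K\to\infty$.

(b) Take $\tau=1$ and $h=cK/(\ln K)^{4p+2}$. Then $\underline\sigma_J^2=\Omega((\ln K)^{-4p})$, so (3.6) holds if the constant $c$ is small enough. Part (a) of Lemma 3.4 gives a problem with $N=\Omega(h)$. Part (b) gives one with $(N+1)^{1+2p}=\Omega(h^2)$. Hence $N_{\max}=\Omega(h^q)$.

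The upper bound is (3.8) with $j=\lceil K^{2/(1+2p)}\rceil$. For $p>1$, use (3.7) with $j=\lceil\ln K/(2\ln c_1)\rceil$, so that $c_1^j=O(\sqrt K)$ and $\sum_{k\ge j}\sigma_k=O((\ln K)^{1-p})$. $\square$

**Theorem 3.** *Fix $\gamma_p$, a nonincreasing tolerance sequence and any step rule. Then $N_{\max}$ is bounded by a polynomial in $n$, $T$ and $\ln(3+L)$ if and only if there is an $a>0$ such that*

$$\sigma_k\le\exp(-e^{ak})\quad\text{for all large }k.$$

*Proof.* Suppose the decay condition holds. Choose $j=a^{-1}\ln\ln(3+L)+O(1)$ so that $\sigma_j\le1/(3+L)$. Then $\sigma_jK\le1$, and (3.8) gives

$$N=O\big(n^2T+n(\ln(3+L))^{(\ln c_1)/a}\big).$$

Conversely, suppose there is a polynomial bound of degree $q\ge1$. For a large integer $J$, put

$$h=e^{J/c_0},\qquad\tau=\ln h,\qquad T=J,\qquad L=(\gamma_p\sigma_J)^{-2}e^Jh(\ln h)^2.$$

These values satisfy (3.6), so Lemma 3.4(a) gives

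$$e^{J/c_0}=O\big((J+\ln(1/\sigma_J))^q\big).$$

Hence $\ln(1/\sigma_J)\ge e^{J/(2qc_0)}$ for all large $J$. $\square$

## 4 Proof of Lemma 3.4

We measure a step by

$$\delta_k=\|Z_k^{-1/2}(Z_{k+1}-Z_k)Z_k^{-1/2}\|.$$

Counting steps by length in this metric goes back to Nesterov and Todd [11]. The log-determinant used below is the barrier term of the usual primal-dual potential [5, 12]. For Algorithm IPC, it controls the sum of the *squares* of the $\delta_k$.

**Lemma 4.1.** *For $i<j\le N$,*

$$\sum_{k=i}^{j-1}\delta_k^2=O(n)\Big(1+\sum_{k=i}^{j-1}\alpha_k\Big).$$

*Proof.* Let $t_1,\dots,t_{2n}$ be the eigenvalues of $\alpha_kX_k^{-1}\Delta X_k$ and $\alpha_kZ_k^{-1}\Delta Z_k$. By Lemma 3.2, $-1<t_l\le O(1)$ and

$$\sum_lt_l=\alpha_k\mathrm{Tr}\big(V_k^{-1}(D_k+E_k)\big)=O(\alpha_kn).$$

On this range, $\ln(1+t)\le t-ct^2$ for a constant $c>0$. Therefore

$$c\,\delta_k^2\le O(\alpha_kn)+\ln\det(X_kZ_k)-\ln\det(X_{k+1}Z_{k+1}).$$

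Sum over $k$, and use $\ln\det(X_kZ_k)=n\ln\mu_k+O(n)$ and $\ln(\mu_k/\mu_{k+1})=O(\alpha_k)$. $\square$

We now define the problems. Denote the two diagonal $2\times2$ blocks of $X\in\mathcal S^4$ by $U$ and $W$, and the leading block of $Z$ by $S$. Put

$$\beta=\tfrac14\min\{\omega,1-\gamma_d\},\qquad\kappa=\sqrt{Lh-1},\qquad\Lambda=\kappa/h.$$

Up to an additive constant in the objective, the QSDP is

$$\min\ \frac1{2h}\|\Pi(U)+\kappa(W-\beta I)\|^2+S_*\bullet U\quad\text{s.t.}\quad W=\beta I,\ X\succeq0,\tag{4.1}$$

with the following data:

$$\text{Problem (a):}\quad\Pi(U)=U,\quad S_*=\beta\begin{pmatrix}1&1\\1&1\end{pmatrix};\qquad\qquad\text{Problem (b):}\quad\Pi(U)=\tfrac12(\mathrm{Tr}\,U)I,\quad S_*=0.$$

We identify $\mathbb R^3$ with $\mathcal S^2$ isometrically, so that $\mathcal A^+$ is an isometry. In both problems $\Pi$ is an orthogonal projection, and so $\|\mathcal Q\|_2=(1+\kappa^2)/h=L$.

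A solution is $X_*=\mathrm{diag}(0,\beta I)$, $y_*=0$, $Z_*=\mathrm{diag}(S_*,0)$. It satisfies $X_*+Z_*\prec(1-\gamma_d)I$, so we may take $\rho=1$. The point $X=\mathrm{diag}(I,\beta I)$, $y=0$, $Z=\mathrm{diag}(S_*+I/h,\Lambda I)$ is strictly feasible.

By (3.6) we have $Lh\ge2$, and hence

$$\gamma_p\Lambda\underline\sigma_J\ge\underline\sigma_J\sqrt{K/(2h)}\ge e^{c_0\tau/2}(\ln h)/\sqrt2.\tag{4.2}$$

None of the implied constants below depends on $c_0$, which is chosen last.

We always take $r_k^c=0$, and we take $r_k^d$ to be zero outside the leading block, with which we identify it. Residuals are admissible in both versions whenever

$$\|r_k^p\|\le\tfrac14\gamma_p\theta_k\sigma_k,\quad\|\xi_k^p\|\le\tfrac12\gamma_p,\quad\|r_k^d\|\le\tfrac14\gamma_d\theta_k\sigma_k,\quad\|\xi_k^d\|\le\tfrac12\gamma_d.\tag{4.3}$$

**Lemma 4.2.** *The iterates are block diagonal. Put $B=S-\Pi(U)/h$ and $\Delta B=\Delta S-\Pi(\Delta U)/h$. Then $(\Delta U,\Delta S)$ is the unique pair satisfying*

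$$\Delta B=-\eta_1\big(B-S_*+r^d+\Lambda\Pi(r^p)\big)\tag{4.4}$$

*and the leading block of the complementarity equation in (3.1). If $U$, $S$ and $\Delta B$ are diagonal, then so are $\Delta U$ and $\Delta S$.*

*Proof.* At a block diagonal iterate, (3.1) is invariant under conjugation by $\mathrm{diag}(I,-I)$. Its unique solution is therefore block diagonal. The primal equation and the leading block of the dual equation are

$$\Delta W=-\eta_1(W-\beta I+r^p),\qquad\Delta B-\Lambda\Pi(\Delta W)=-\eta_1\big(B-S_*-\Lambda\Pi(W-\beta I)+r^d\big).$$

Eliminating $\Delta W$ gives (4.4). Uniqueness follows as for (3.1), because $\Delta B=0$ implies $\Delta U\bullet\Delta S\ge0$. The last claim follows from uniqueness by conjugating with $\mathrm{diag}(1,-1)$. $\square$

Equation (4.4) shows that a primal error acts on the leading block as a dual error $\Lambda$ times as large. We use this to make one entry of $U$ large in few iterations.

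**Lemma 4.3.** *In either problem, residuals with $r_k^d=0$ that satisfy (4.3) can be chosen so that, for every step rule, the algorithm reaches an index $k_1\le J$ with the following properties:*

* *$\theta_{k_1}\ge e^{-O(\tau)}$ and $\|\xi^p_{k_1}\|\le\gamma_p/2$;*
* *$U$ and $S$ are diagonal, $B_{11}\le-1$ and $\|B\|=O(1)$;*
* *in Problem (a), $B_{22}\ge\beta$;*
* *in Problem (b), $U$ and $S$ are multiples of $I$.*

*Proof.* Put $\ell=(\ln h)/\tau\ge1$. We keep $U=\mathrm{diag}(x,x')$ and $S=\mathrm{diag}(z,z')$, with $x=x'$ and $z=z'$ in Problem (b). For diagonal directions, the complementarity equation is

$$\frac{\Delta x}x+\frac{\Delta z}z=\chi:=\frac{(1-\eta_2)\nu}{xz}-1=O(1),$$

and similarly for the primed variables.

*Choice of the residuals.* While $x<3h$, define the scalar $r$ by

$$(\chi-\ell)z-\ell x/h=-\eta_1\big(z-x/h-(S_*)_{11}+\Lambda r\big),$$

and take

$$r^p=\begin{pmatrix}r&\beta/\Lambda\\ \beta/\Lambda&0\end{pmatrix}\ \text{ in Problem (a)},\qquad r^p=rI\ \text{ in Problem (b)}.$$

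By Lemma 4.2, the direction preserves the stated form of $U$ and $S$, and $\Delta x=\ell x$. Thus $x\ge1$ and $z\le2$, which gives

$$\|r^p\|=O(\ell/\Lambda).\tag{4.5}$$

Let $k_1$ be the first index with $x\ge3h$. We show by induction that these residuals satisfy (4.3). Suppose that $k\le k_1$ and that this holds at all iterations $i<k$.

*The earlier steps are not too short.* Consider an iteration $i<k$. We have $W=(1-\theta)\beta I+\theta(I+\xi^p)\succeq\beta I$ and $\|\Delta W\|=O(1)$. In Problem (b), $\Delta x'/x'=\ell$. In Problem (a), equation (4.4) gives

$$B_{22}=(1-\theta)\beta+\theta(1-1/h)\in[\beta,1].$$

Hence $z'\ge\beta$ and $\Delta B_{22}=O(1)$. The identity

$$(z'+x'/h)\frac{\Delta z'}{z'}=\Delta B_{22}+\chi'x'/h$$

then shows that $\Delta z'/z'$ and $\Delta x'/x'$ are $O(1)$. In both problems, therefore, $\|D_i\|=O(\ell)$. Since $n=4$, Lemma 3.2 gives $F_i=O(\ell^2)$ and $\alpha_i=\Omega(\ell^{-2})$.

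*Their sum is small.* Lemma 3.2 also gives $\alpha_i\ell=O(1)$ and $x_k=O(h)$. From $x_k=\prod_{i<k}(1+\alpha_i\ell)$ we obtain

$$\sum_{i<k}\alpha_i=O\Big(\frac{\ln h}{\ell}\Big)=O(\tau).$$

It follows that $k=O(\tau\ell^2)=O((\ln h)^2/\tau)$. Since $1-\alpha_i\eta_1\ge\omega$, it also follows that $\nu_k\ge\theta_k\ge e^{-O(\tau)}$.

*Admissibility.* For large $c_0$, these bounds give $k\le J$ and $\nu_k\ge\epsilon$. By (3.4) and (4.5),

$$\|\xi_k^p\|\le e^{O(\tau)}(\ln h)/\Lambda.$$

If $k<k_1$, then $\|r_k^p\|/\theta_k$ satisfies a bound of the same form. Together with (4.2), this gives (4.3) for large $c_0$ and completes the induction.

Finally, at $k_1$ we have $3h\le x=O(h)$ and $z\le2$. Thus $-O(1)\le B_{11}\le-1$. $\square$

From iteration $k_1$ on we take $r_k^p=0$, so $\xi^p_k$ no longer changes. Put $\lambda_k=\theta_k/\theta_{k_1}$, and let $k_2$ be the first index after $k_1$ with $\lambda_k\le1/2$. For $k_1\le k\le k_2$,

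$$\lambda_k\ge\omega/2,\qquad\nu_k\ge\theta_k\ge e^{-O(\tau)}\ge\epsilon.$$

So the algorithm cannot stop before $k_2$. This index exists, because the algorithm terminates by Theorem 1. The definition of $k_2$ gives $1/2\le\sum_{k_1\le k<k_2}\alpha_k=O(1)$. Lemma 4.1 and the Cauchy–Schwarz inequality now yield

$$N\ge k_2-k_1=\Omega\Big(\Big(\sum_{k_1\le k<k_2}\delta_k\Big)^2\Big).\tag{4.6}$$

It remains to bound this sum from below.

**Lemma 4.4.** *In Problem (a), if all directions from iteration $k_1$ on are exact, then $\sum_{k_1\le k<k_2}\delta_k=\Omega(\sqrt h)$.*

*Proof.* By (4.4), $B_k=(1-\lambda_k)S_*+\lambda_kB_{k_1}$. Hence, for $k_1\le k\le k_2$,

$$B_{11}\le\beta-\omega/2\le-\beta,\qquad B_{22}\ge\beta,\qquad B_{12}=(1-\lambda_k)\beta,\qquad\|B\|=O(1).$$

Since $B=S-U/h$, we get $U_{11}\ge\beta h$ and $S_{22}\ge\beta$. Moreover,

$$\|S\|^2+\|U\|^2/h^2=\|B\|^2+2\,U\bullet S/h=O(1).$$

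Thus $U_{11}=\Theta(h)$ and $S_{22}=\Theta(1)$.

Put $a=S_{22}$, $t=S_{12}/a$ and $s=S_{11}-t^2a$. Then

$$S=GG^T,\qquad G=\begin{pmatrix}\sqrt s&t\sqrt a\\0&\sqrt a\end{pmatrix}.$$

The matrix $G^TUG$ has the same eigenvalues as $US$, so $0\prec G^TUG\preceq2I$. Its $(1,1)$ entry is $sU_{11}$, and its $(1,2)$ entry is $\sqrt{sa}\,(tU_{11}+U_{12})$. The bound on its diagonal and the positivity of its determinant give

$$s\le2/U_{11}=O(1/h),\qquad(tU_{11}+U_{12})^2\le2U_{11}/a=O(h).\tag{4.7}$$

Consequently,

$$B_{12}=ta-U_{12}/h=t\,(a+U_{11}/h)+O(h^{-1/2}).$$

At $k_2$ we have $B_{12}\ge\beta/2$. For large $c_0$, this implies $t_{k_2}=\Omega(1)$. On the other hand, $t_{k_1}=0$ because $S_{k_1}$ is diagonal.

The matrix $S_k^{-1/2}G_k$ is orthogonal, so $\delta_k\ge\|G_k^{-1}(S_{k+1}-S_k)G_k^{-T}\|$. Computing the $(1,2)$ entry of this matrix and using (4.7), we find

$$\delta_k\ge\frac{a_{k+1}|t_{k+1}-t_k|}{\sqrt{s_ka_k}}=\Omega(\sqrt h)\,|t_{k+1}-t_k|.$$

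Summing over $k$ proves the lemma. $\square$

**Lemma 4.5.** *In Problem (b) with $\tau=1$, admissible residuals can be chosen from iteration $k_1$ on so that $\sum_{k_1\le k<k_2}\delta_k=\Omega(\underline\sigma_Nh)$.*

*Proof.* Write $U=\mathrm{diag}(x,x')$, $S=\mathrm{diag}(z,z')$ and $g=z-z'=B_{11}-B_{22}$. For $k_1\le k<k_2$, take

$$r_k^d=\pm\tfrac18\gamma_d\theta_k\sigma_k\,\mathrm{diag}(1,-1),$$

with the plus sign exactly when $g_k\ge0$. From $k_2$ on, take exact directions. By Lemma 4.2, $U$ and $S$ remain diagonal, and for $k_1\le k<k_2$,

$$\Delta g_k=-\eta_1\big(g_k\pm\tfrac14\gamma_d\theta_k\sigma_k\big),\qquad\mathrm{Tr}B_k=\lambda_k\mathrm{Tr}B_{k_1}\le-\omega.\tag{4.8}$$

The second relation gives $x+x'\ge\omega h$, and hence $\min\{z,z'\}\le4/(\omega h)$.

We claim that $|g_k|=O(1/h)$. Initially $g_{k_1}=0$. If $g_k\ge0$, then $g_{k+1}\le g_k$ by (4.8), while Lemma 3.2 gives

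$$-g_{k+1}\le z'_{k+1}=O(z'_k)=O(1/h).$$

The case $g_k<0$ is symmetric. So $|g_{k+1}|\le\max\{|g_k|,O(1/h)\}$, which proves the claim.

By (3.4) and (4.8), $\xi_k^d=\frac{g_k}{2\theta_k}\mathrm{diag}(1,-1)$. Since $\tau=1$, we have $\theta_k=\Omega(1)$ for $k\le k_2$. The same induction therefore verifies (4.3) at each iteration when $c_0$ is large.

We now have $z_k+z_k'=O(1/h)$, and (4.8) gives $|\Delta g_k|=\Omega(\sigma_k)$. Hence

$$\delta_k\ge\alpha_k\max\Big\{\frac{|\Delta z_k|}{z_k},\frac{|\Delta z_k'|}{z_k'}\Big\}\ge\frac{\alpha_k|\Delta g_k|}{z_k+z_k'}=\Omega(\alpha_k\sigma_kh).$$

Sum over $k$, using $\sigma_k\ge\underline\sigma_N$ and $\sum\alpha_k\ge1/2$. $\square$

Substituting Lemmas 4.4 and 4.5 into (4.6) gives $N=\Omega(h)$ for Problem (a) and $N=\Omega(\underline\sigma_N^2h^2)$ for Problem (b). This proves Lemma 3.4. $\square$

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial, *SIAM J. Appl. Algebra Geom.*, 2: 140–178, 2018.

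[2] R. W. Freund, F. Jarre, and S. Mizuno. Convergence of a class of inexact interior-point algorithms for linear programs, *Math. Oper. Res.*, 24: 50–71, 1999.

[3] J. Gondzio. Convergence analysis of an inexact feasible interior point method for convex quadratic programming, *SIAM J. Optim.*, 23: 1510–1527, 2013.

[4] G. Gu and C. Roos. Counterexample to a conjecture on an infeasible interior-point method, *SIAM J. Optim.*, 20: 1862–1867, 2010.

[5] M. Kojima, S. Mizuno, and A. Yoshise. An $O(\sqrt nL)$ iteration potential reduction algorithm for linear complementarity problems, *Math. Program.*, 50: 331–342, 1991.

[6] L. Li and K. C. Toh. A polynomial-time inexact primal-dual infeasible path-following algorithm for convex quadratic SDP, manuscript, National University of Singapore, 1 October 2009.

[7] L. Li and K. C. Toh. A polynomial-time inexact interior-point method for convex quadratic symmetric cone programming, *J. Math-for-Industry*, 2: 199–212, 2010.

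[8] Z. Lu, R. D. C. Monteiro, and J. W. O'Neal. An iterative solver-based infeasible primal-dual path-following algorithm for convex quadratic programming, *SIAM J. Optim.*, 17: 287–310, 2006.

[9] M. Mut and T. Terlaky. A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee-Minty cubes, *Optimization Online*, 2014.

[10] S. Mizuno and F. Jarre. Global and polynomial-time convergence of an infeasible-interior-point algorithm using inexact computation, *Math. Program.*, 84, 1999.

[11] Yu. Nesterov and M. J. Todd. On the Riemannian geometry defined by self-concordant barriers and interior-point methods, *Found. Comput. Math.*, 2: 333–361, 2002.

[12] M. J. Todd and Y. Ye. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms, *Ann. Oper. Res.*, 62: 233–252, 1996.

[13] G. Zhou and K. C. Toh. Polynomiality of an inexact infeasible interior point algorithm for semidefinite programming, *Math. Program.*, 99: 261–282, 2004.
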